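# Online Bin Packing with Item Size Estimates: Three Short Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose you are loading crates from a packing list whose measurements are only roughly right. You set aside a crate for each object that may be bulky and put small things into the spare room. If an object turns out less bulky than feared, which reservation should you give up? Our answer is: always the last one.

This rule gives a short proof that online bin packing with item size estimates admits a $\frac32$-competitive algorithm when the relative error satisfies $\delta\le\frac1{25}$. Gehnen and Usdenski proved this for $\delta\le\frac1{35}$ with a more involved algorithm. We also give short proofs of their other two main results. No deterministic algorithm is better than $\frac43$-competitive for any $\delta>0$, and the ratio $\frac43$ is attained if a bin can hold at most two items. All ratios are asymptotic.

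## 1 Introduction

An online bin packing algorithm must place each item before it sees the next one, and it tries to use few bins. Gehnen and Usdenski [7] asked what can be gained when all sizes are announced beforehand, up to a relative error $\delta$. This article reproves their three main results, using no external theorem.

The central one is the upper bound of $\frac32$. Their algorithm Planned-Harmonic assigns a maximal set of possibly small items to each reserved bin in advance. It later compares the number of free reservations with the number of outstanding items, and it keeps separate bins for leftover small items. Its analysis takes four lemmas.

Our algorithm needs none of these three devices. It keeps its bins in a row. Small and large items fill the row from the left, while items that were wrongly suspected of being large use up reservations from the right. The analysis then only has to inspect the last non-empty bin. If that bin holds a small item, all earlier bins are $\frac23$ full. Otherwise, all of them hold a large item. Besides being shorter, this argument extends the range from $\delta\le\frac1{35}$ to $\delta\le\frac1{25}$.

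For at most two items per bin, we keep the algorithm Delayed-Best-Fit of [7]. Its original analysis uses a classification of bins, five lemmas and nested case distinctions. We replace these by choosing one item from each bin.

Section 2 contains the lower bound, Section 3 the $\frac32$-competitive algorithm, and Section 4 the case of two items per bin. The appendix applies the last-bin argument to Planned-Harmonic itself, for $\delta\le\frac1{35}$. We do not revisit the additional lower bound of [7] for $\delta>\frac{41}{43}$.

### 1.1 Related Work

Without estimates, a ratio of about $1.57829$ is achievable [3], and no algorithm beats $1.54278$ [4]. Many algorithms for that setting build on the Harmonic algorithm of Lee and Lee [8], which gives each size class its own bins. We use it for items in $(\frac14,\frac12]$.

For two items per bin, Babel et al. [2] used an adversary that makes the items opening a bin larger than the others. Fujiwara and Kobayashi [6] realize such an adversary by halving an interval. Section 2 is the construction of [7], simplified with this known device.

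### 1.2 Relaxed Online Computation

Apart from [7], the closest work is the advice algorithm Reserve-Critical of Boyar et al. [5]. It is told the exact number of items in $(\frac12,\frac23]$, reserves room for them, and packs smaller items online around the reservations. Its analysis either bounds the fill level by $\frac23$ or counts the larger items. We borrow both the reservations and these two alternatives. Exactness matters there: Angelopoulos et al. [1] observe, for their version of the algorithm, that an overestimate can raise the ratio to $6$.

From [7] we take the distinction between certainly and possibly large items. We also take the idea of giving the latter interchangeable reservations, with priority for those that really are large. What we add is the two-ended use of an ordered row, which enforces this priority without any plan for the small items.

### 1.3 Preliminaries and Notation

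**Definition 1** (Online bin packing with estimates [7]). An instance is a list $L$ of $n$ items, to be packed into bins of capacity $1$. The algorithm first receives an accuracy $\delta\in(0,1]$ and an estimate $c'(a)\in(0,1]$ for each item $a$. The items then arrive one by one. On arrival, $a$ reveals its actual size $c(a)\in[\ell(a),u(a)]$, where
$$\ell(a)=(1-\delta)c'(a),\qquad u(a)=\min\{(1+\delta)c'(a),\,1\},$$
and it must be packed irrevocably.

**Definition 2** (Competitive ratio). Let $A(L)$ be the number of non-empty bins used by algorithm $A$, and let $OPT(L)$ be the minimum possible number. Then $A$ is *$r$-competitive* if there is a constant $K$ with $A(L)\le r\cdot OPT(L)+K$ for all $L$.

All algorithms in this article are deterministic. An item is *small*, *medium* or *large* if its actual size lies in $[0,\frac14]$, $(\frac14,\frac12]$ or $(\frac12,1]$, respectively.

## 2 Lower Bound of 4/3 for Every Accuracy

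The adversary lets the algorithm's own decisions determine a threshold just below $\frac12$.

**Theorem 3.** *For every $\delta\in(0,1]$, no deterministic algorithm is $r$-competitive with $r<\frac43$, even if all items are larger than $\frac13$.*

*Proof.* Announce $3N$ items with estimate $\frac12$, and let $J=(\frac12-\frac\delta6,\frac12)$. Each of the first $2N$ items has the midpoint of the current interval $J$ as its size. If the item opens a new bin, replace $J$ by its open lower half, and otherwise by its open upper half.

Now fix $t$ in the final interval. Every item that opened a bin is larger than $t$, and the other items, say $m$ of them, are smaller than $t$. All sizes exceed $\frac13$, so no bin holds three items and $m\le N$.

Give the last $N$ items the admissible size $1-t>\frac12$. Each of them needs a new bin, so $A(L)=3N-m$. Offline, we can put the $m$ items below $t$ with items of size $1-t$ and pair up the other $2N-m$ early items. Hence
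$$OPT(L)\le N+\frac{2N-m+1}{2},\qquad\text{and so}\qquad 3A(L)-4\,OPT(L)\ge N-m-2\ge-2 .$$
Since $OPT(L)\ge N$ is arbitrarily large, the claim follows. ∎

## 3 The Two-Ends Algorithm for Precise Estimates

Throughout this section let $\delta\le\frac1{25}$, so that $\ell(a)\ge\frac{12}{13}u(a)$ for every item.

Call $a$ *certain* if $\ell(a)>\frac12$, and *doubtful* if $\ell(a)\le\frac12<u(a)$. Every large item is of one of these two kinds. A certain item has $\ell(a)\ge u(a)-\frac1{13}$. A doubtful item has $u(a)\le\frac{13}{24}$ and $\ell(a)>\frac6{13}>\frac{11}{24}$. Therefore
$$c(a)\in\left(u(a)-\tfrac1{12},\,u(a)\right]\ \text{ if $a$ is certain},\qquad c(a)\in\left(\tfrac{11}{24},\tfrac{13}{24}\right]\ \text{ if $a$ is doubtful}.\tag{1}$$
This is the only place where we use the bound on $\delta$.

### 3.1 The Algorithm

The algorithm Two-Ends (TE) uses a *row* of bins and, separately, *side bins* for medium items. In the side bins, items in $(\frac13,\frac12]$ are packed two per bin and items in $(\frac14,\frac13]$ three per bin. Each of these two classes completes a bin before starting the next.

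#### 3.1.1 Planning Phase

A *slot* is space reserved for one item. From left to right, the row consists of

- one bin for each certain item $a$, with a slot of size $u(a)$ for this item;
- as many bins as there are doubtful items, each with a *shared* slot of size $\frac{13}{24}$;
- an unlimited supply of bins without a slot.

The *load* of a bin in the row is the size of its slot, if any, plus the total size of its small items. A slot counts in full whether or not it is occupied.

#### 3.1.2 Update Phase

An arriving item is packed as follows.

1. A **small** item goes to the leftmost bin of the row with load at most $\frac34$.
2. A **large** item takes its own slot if it is certain, and the **leftmost** free shared slot if it is doubtful.
3. A **doubtful medium** item takes the **rightmost** free shared slot, provided that bin holds a small item. If it does not, the bin is empty. It is then deleted from the row, and the item goes to a side bin.
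4. Any **other medium** item goes to a side bin.

By (1), a doubtful item is never small, so it occupies or deletes exactly one shared slot. Thus a free slot exists whenever one is needed, and every slot remaining at the end is occupied. Also by (1), an item fits into its slot and leaves less than $\frac1{12}$ of it unused. Rule 1 keeps all loads at most $1$, so the packing is feasible.

### 3.2 The Analysis

**Theorem 4.** *For $\delta\le\frac1{25}$ and every instance $L$, we have $TE(L)\le\frac32\,OPT(L)+3$.*

We first record the two standard reasons for a ratio of $\frac32$ (compare [5, 7]).

**Lemma 5.** *A packing made of side bins and a row uses at most $\frac32\,OPT(L)+3$ bins if the non-empty bins of the row satisfy one of the following:*

- **(A)** *all but at most one are filled to at least $\frac23$;*
- **(B)** *each holds a large item.*

*Proof.* All side bins but two are complete. A complete side bin holds at least two medium items and is more than $\frac23$ full. Under (A), all bins but three are therefore at least $\frac23$ full. The claim follows because the total size is at most $OPT(L)$.

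Under (B), at most $x+\frac y2+2$ bins are used, where $x$ and $y$ count the large and the medium items. A feasible bin holds either one large and at most one medium item, or no large and at most three medium items. Summing over an optimal packing gives $x+\frac y2\le\frac32\,OPT(L)$. ∎

*Proof of Theorem 4.* If the row receives no item, (B) holds trivially. Otherwise, let $Z$ be its rightmost non-empty bin at the end.

Suppose that $Z$ holds a small item. When this item arrived, every bin to the left of $Z$ had load above $\frac34$, and loads never decrease. Each of these bins is finally filled to more than $\frac34-\frac1{12}=\frac23$, so (A) holds.

Suppose that $Z$ holds no small item. By Rule 3, the item in its slot is then large. The bins of certain items come first, and the shared slots are used up by large items from the left and by medium items from the right. So every bin to the left of $Z$ also holds a large item, and (B) holds. ∎

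## 4 Algorithm for at Most Two Items per Bin

We now assume that a bin can hold at most two items. This may be because no three items fit together, or because of a rule that binds the optimum as well. In either case $OPT(L)\ge\frac n2$. The announcement is used only to learn $n$.

### 4.1 Delayed-Best-Fit

Let $k=\lceil n/3\rceil$. The first $k$ items that are not large are called *special* (all of them, if there are fewer than $k$). An item is *alone* while it is the only item in its bin. Delayed-Best-Fit (DBF) [7] has two rules.

1. A special item joins some large item that is alone and with which it fits.
2. Any other item joins the largest item that is alone and with which it fits.

An item that finds no such partner opens a new bin. In particular, two special items never share a bin.

**Theorem 6.** *If a bin can hold at most two items, then $DBF(L)\le\frac43\,OPT(L)+\frac13$ for every $\delta$ and every instance $L$.*

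*Proof.* Assume first that no special item is alone at the end. If there are $k$ special items, then at least $k$ bins hold two items, and $DBF(L)\le n-k\le\frac23n\le\frac43\,OPT(L)$. If there are fewer, all other items are large. Then every bin holds a large item, and the packing is optimal.

Otherwise, let $s$ be a smallest special item that is alone at the end. Note that items that are neither large nor special arrive after $s$. We choose one representative from each bin.

*A bin with a special item $s'$ holds an item of size at least $c(s)$.* This is clear if $s'$ is alone or has a large partner. Any other partner arrived after both $s$ and $s'$, and it would have fit with $s$. Rule 2 chose $s'$, so $c(s')\ge c(s)$.

*In a bin without a special item, the first item $b$ has size greater than $1-c(s)$.* If $b$ arrived after $s$, this holds because $b$ opened a new bin. If $b$ arrived before $s$, then $b$ is large. Its partner, if any, is neither large nor special, so $b$ was still alone when $s$ opened a new bin. Again the two do not fit together.

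Let there be $p\le k$ bins of the first kind and $q$ of the second. Since $c(s)\le\frac12$, all representatives have size at least $c(s)$. Hence one of the second kind cannot share a bin with any other representative, and $OPT(L)\ge q+\frac p2$. We conclude that
$$DBF(L)=q+p\le OPT(L)+\frac k2\le OPT(L)+\frac n6+\frac13\le\frac43\,OPT(L)+\frac13 .\qquad∎$$

The two italicized claims refine the observation in [7] that certain special and large items do not fit together. By Theorem 3, the ratio $\frac43$ is optimal for deterministic algorithms in this setting.

## 5 Final Remarks and Open Questions

Two-Ends ignores the estimates of all items with $u(a)\le\frac12$, so these items need not be announced at all.

The proof also covers additive errors, a variant suggested in [7]. Suppose that $|c(a)-c'(a)|\le\frac1{48}$ for all items, and set $\ell(a)=c'(a)-\frac1{48}$ and $u(a)=\min\{c'(a)+\frac1{48},1\}$. Then $u(a)-\ell(a)\le\frac1{24}$, which implies (1) and hence the bound of Theorem 4.

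The ratio of Two-Ends is no better than $\frac32$, as equally many items of sizes $0.6$ and $0.35$ with correct estimates show. This article does not determine the best ratio between $\frac43$ and $\frac32$ for small $\delta$, nor the largest $\delta$ for which $\frac32$ is attainable.

## Appendix: The Last Bin of Planned-Harmonic

Nothing above depends on this appendix. It shows that inspecting the last bin also proves the upper bound of [7] for the original algorithm, Planned-Harmonic (PH). We read the pseudocode of [7] as it is evidently intended: an item is assigned to at most one bin, and the count of outstanding items excludes the current one.

Let $\delta\le\frac1{35}$, so that $\ell(a)\ge\frac{17}{18}u(a)$. Call $a$ a *filler* if $\ell(a)\le\frac14$. Every small item is a filler, and fillers have $u(a)\le\frac9{34}$.

PH first plans a bin with a slot of size $u(a)$ for each certain item $a$. It then plans bins with a shared slot of size $\frac{1+\delta}{2(1-\delta)}\le\frac9{17}$, until there is one per doubtful item or all fillers are assigned. Each bin, when planned, is assigned a maximal set of unassigned fillers that fit beside its slot at their sizes $u$.

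Online, certain items and assigned fillers follow the plan. A large doubtful item takes the next free shared slot, or an *extra bin* if none is free. A medium doubtful item takes the next free shared slot exactly if the free ones outnumber the doubtful items still to come. The remaining medium items go to side bins. The remaining small items go to *overflow bins*, where a new bin is opened only if the item does not fit into the current one.

These rules fill every shared slot. Moreover, if a medium item takes one, no extra bin is ever opened: a slot was free until then, and afterwards there is exactly one for each doubtful item to come.

**Proposition 7.** *For $\delta\le\frac1{35}$ and every instance $L$, we have $PH(L)\le\frac32\,OPT(L)+3$.*

*Proof.* Form a row from the planned, the extra and the overflow bins, in this order, with each group in order of creation. We verify the condition of Lemma 5. It is trivial for an empty row, so let $Z$ be the last bin.

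Suppose that $Z$ holds no filler. Every overflow bin holds one, and so does every bin with a shared slot, because $\frac9{17}+\frac9{34}<1$. So either the row consists of bins of certain items only, or $Z$ is an extra bin and all shared slots hold large items. In both cases (B) holds.

Suppose that $Z$ holds a filler $f$. Then there is no extra bin: either $Z$ is planned, or $f$ stayed unassigned and there is a shared slot for every doubtful item. Earlier overflow bins are more than $\frac34$ full. An earlier planned bin had no room for $f$, so its slot and the $u$-values of its fillers sum to more than $\frac{25}{34}$. The slot exceeds the $u$-value of its occupant by at most $\frac9{17}-\frac12=\frac1{34}$. The bin is therefore filled to more than $\frac{17}{18}\cdot\frac{24}{34}=\frac23$, and (A) holds. ∎
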